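# Sharp Limits of Distributionally Robust Generalization Bounds in Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) over a maximum mean discrepancy (MMD) ball recovers the dimension-free $n^{-1/2}$ generalization bound for kernel ridge regression. We determine how far this approach extends to other losses when the MMD kernel is chosen optimally. For linear predictors of norm at most $\Lambda$ in high dimension, the best possible bound is given exactly by a one-dimensional moment problem. It exceeds the true risk by $(0.440\ldots+o(1))(\Lambda-\Lambda^{-1})/\log n$ for the hinge loss with $\Lambda>1$. For the logistic loss, the rate is $n^{-1/2}$ when $\Lambda<\pi$ and $n^{-(2/\pi)\arctan(\pi/\Lambda)+o(1)}$ otherwise. For Gaussian kernel SVMs in fixed dimension $d\ge4$, the optimal rate is $n^{-1/(d-1)}$, so MMD gains exactly one dimension over Wasserstein distance. For three-class SVMs, the slow rates also govern the excess risk of the DRO solution.

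## 1 Introduction

Distributionally robust optimization gives a short route to generalization bounds. One surrounds the empirical distribution $\hat{\mathbb P}_n$ by a set $\mathcal U$ that is likely to contain the population $\mathbb P$. The worst risk over $\mathcal U$ then bounds the population risk of all models at once. The quality of this bound depends on what else $\mathcal U$ contains.

Staib and Jegelka [2019] proposed taking $\mathcal U$ to be an MMD ball, which covers $\mathbb P$ at radius $O(n^{-1/2})$ in any dimension. They bounded the robust risk through the Hilbert norm of the loss. For Gaussian kernel ridge regression, they controlled this norm by giving the MMD a narrower kernel than the model. For losses outside the Hilbert space, they pointed to approximation by universal kernels.

This leaves open whether a suitable MMD kernel exists for other losses. Hinge and logistic losses are natural tests: their generalization gap is $O(\Lambda/\sqrt n)$ in every dimension [Bartlett and Mendelson, 2002], so any slower rate is due to the uncertainty set.

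Here we optimize over all kernels and prove matching upper and lower bounds. The lower bounds apply to the exact DRO value, and hence also to its Hilbert norm relaxation. We contribute the following:

1. An exact formula for the best dimension-free MMD bound, for every continuous margin loss (Theorem 4.1).
2. Its evaluation for the hinge loss, including the constant, and for the logistic loss, including the exponent. Any polynomial rate forces the loss to be analytic (Theorem 4.2).
3. The optimal rate for Gaussian kernel SVMs in every fixed dimension. It is $n^{-1/2}$ only for $d\le2$ (Theorem 5.1).
4. For every kernel, a three-class problem on which the DRO solution ties all classes. This determines the optimal excess risk of MMD DRO for that loss (Theorem 5.2).

## 2 Background and Related Work

Data are pairs $z=(x,y)$, with $x$ in the closed unit ball $\mathcal X\subset\mathbb R^d$ and $y$ in a finite set. A model $f\in\mathcal F$ has loss $\ell_f$ and risk $R_{\mathbb Q}(f)=\mathbb E_{\mathbb Q}[\ell_f]$. Until Section 5.2, we take
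$$y\in\{\pm1\},\qquad \ell_f(x,y)=\phi(yf(x)),\qquad \mathcal F=\{f:\|f\|_\kappa\le\Lambda\}.$$
Here $\phi$ is continuous, and $\|\cdot\|_\kappa$ is the norm of the reproducing kernel Hilbert space (RKHS) of a continuous *model kernel* with $\kappa(x,x)\le1$.

Our two examples are the linear kernel and the Gaussian kernel $e^{-\|x-x'\|^2/2}$. The Gaussian RKHS on $\mathbb R^d$ is translation invariant, and has orthonormal basis $x^ae^{-\|x\|^2/2}/\sqrt{a!}$, indexed by multi-indices $a$. We write $\operatorname{osc}g=\sup g-\inf g$, and $\log$ is the natural logarithm.

**MMD uncertainty sets.** The MMD uses a second kernel $k$, defined on pairs $z$.

**Definition 2.1.** A kernel $k$ is *admissible* if it is Borel, has a separable RKHS, and satisfies $k(z,z)\le1$. With $\mu_{\mathbb P}=\mathbb E_{\mathbb P}[k(z,\cdot)]$, its MMD is $d_k(\mathbb P,\mathbb Q)=\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|_k$.

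Every continuous kernel is admissible after rescaling. We allow $k$ to depend on $n$, $d$, the loss and $\mathcal F$, but not on the sample or on $\mathbb P$. Fix $\delta\in(0,1/2)$. The DRO bound of Staib and Jegelka [2019, Corollary 3.1] is
$$D_n(f)=\sup_{\mathbb Q:\,d_k(\mathbb Q,\hat{\mathbb P}_n)\le\epsilon_n}R_{\mathbb Q}(f),\qquad \epsilon_n=\frac{2+\sqrt{2\log(1/\delta)}}{\sqrt n}.$$

**Fact 2.1.** The event $\mathcal E=\{d_k(\mathbb P,\hat{\mathbb P}_n)\le\epsilon_n-n^{-1/2}\}$ has probability at least $1-\delta$.

This follows from $\mathbb E[d_k(\mathbb P,\hat{\mathbb P}_n)^2]\le1/n$ and McDiarmid's inequality with increments $2/n$.

Zhu et al. [2021] proved duality for MMD DRO with general losses. Zeng and Lam [2022] obtained excess risk $O(n^{-1/2})$ when the optimal model's loss lies in the RKHS of $k$, and a logarithmic upper bound for Sobolev losses with Gaussian $k$. Dellaporta et al. [2026] extended the first of these bounds to contaminated data, and gave an $n^{-1/2}$ lower bound for losses inside the RKHS. We determine the cost when no kernel makes that membership assumption hold uniformly.

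**Further related work.** Vayer and Gribonval [2023] showed that an inequality $W_1\lesssim d_k^{\gamma}$ for all distributions on a ball requires $\gamma\le2/d$. Their proof uses the slow empirical convergence of $W_1$, so it does not apply to our loss classes, which converge at rate $n^{-1/2}$. Schölpple and Steinwart [2023] studied which smoothness spaces fit inside an RKHS. Lower bounds for approximating neural networks by kernel methods in $L^2$ [E and Wojtowytsch, 2020; Wu and Long, 2022] already show that kinks are costly in high dimension, but do not give the formula or the rates here.

The closest technique is that of Daniely et al. [2014]. To prove lower bounds for learning halfspaces with arbitrary kernels, they lift a one-dimensional distribution to the sphere and average over rotations. We use this idea together with a limit due to Schoenberg [1942]. The power series kernels in our upper bound follow Shalev-Shwartz et al. [2011]. The duality between moment matching and polynomial approximation is familiar from functional estimation [Lepski et al., 1999; Cai and Low, 2011].

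## 3 The slack of MMD DRO bounds

We call $D_n(f)-R_{\mathbb P}(f)$ the *slack*. It is governed by the deterministic quantities
$$\omega(k,\epsilon)=\sup\{R_{\mathbb Q}(f)-R_{\mathbb P}(f): f\in\mathcal F,\ d_k(\mathbb P,\mathbb Q)\le\epsilon\},\qquad \Omega_d(\epsilon)=\inf_{k\text{ admissible}}\omega(k,\epsilon).$$
Both are nondecreasing in $\epsilon$. Replacing $\mathbb Q$ by $\mathbb P+(\mathbb Q-\mathbb P)/a$ shows that
$$\Omega_d(a\epsilon)\le a\,\Omega_d(\epsilon)\qquad(a\ge1).\tag{1}$$

**Lemma 3.1.** *On $\mathcal E$, every model has slack in $[0,\omega(k,2\epsilon_n)]$. Conversely, for each $s<\omega(k,n^{-1/2})$ there are $\mathbb P$ and $f$ whose slack on $\mathcal E$ is at least $s$.*

*Proof.* On $\mathcal E$, the uncertainty set contains the ball of radius $n^{-1/2}$ around $\mathbb P$, and lies in the ball of radius $2\epsilon_n$ around $\mathbb P$. ∎

The best worst-case slack is therefore $\Omega_d(n^{-1/2})$, up to a factor depending only on $\delta$.

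### 3.1 Bounding the slack of the best kernel

Our upper bounds come from mixtures of kernels.

**Lemma 3.2.** *Take finitely many admissible kernels $k_j$ and weights $w_j>0$, and let $W=\sum_jw_j$. Suppose every loss can be written $\ell_f=\sum_jg_j+e$ with $\|g_j\|_{k_j}\le w_j$ and $\operatorname{osc}e\le\eta$. Then $\Omega_d(\epsilon)\le\eta+\epsilon W$.*

*Proof.* The kernel $k=\sum_jw_jk_j/W$ is admissible, and $d_k^2=\sum_jw_jd_{k_j}^2/W$. By Cauchy–Schwarz,
$$R_{\mathbb Q}(f)-R_{\mathbb P}(f)\le\eta+\sum_jw_jd_{k_j}(\mathbb P,\mathbb Q)\le\eta+Wd_k(\mathbb P,\mathbb Q).\qquad∎$$

For lower bounds, we choose a pair of distributions at random so that no fixed function separates them well.

**Definition 3.1.** A random pair $(\alpha^+_\theta,\alpha^-_\theta)$ of distributions on $\mathcal X$ is *$\epsilon$-hidden* if there is a distribution $\mathbb M$ such that, for all bounded Borel $g$,
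$$\mathbb E_\theta\Big(\int g\,d(\alpha_\theta^+-\alpha_\theta^-)\Big)^2\le\epsilon^2\,\mathbb E_{\mathbb M}[g^2].$$
It has *gap* $\Delta$ if for every $\theta$ some $f_\theta\in\mathcal F$ satisfies $\int\ell_{f_\theta}(x,1)\,d(\alpha^+_\theta-\alpha^-_\theta)\ge\Delta$.

Write $V(\mathbb P)=\mathbb E_{\mathbb P}\|k(z,\cdot)-\mu_{\mathbb P}\|_k^2$, which is at most 1.

**Lemma 3.3.** *Given an $\epsilon$-hidden pair, an admissible $k$ and a label distribution $\rho$, some $\theta$ satisfies*
$$d_k(\alpha^+_\theta\otimes\rho,\ \alpha^-_\theta\otimes\rho)\le\epsilon\sqrt{V(\mathbb M\otimes\rho)}\le\epsilon.$$
*In particular, gap $\Delta$ implies $\Omega_d(\epsilon)\ge\Delta$.*

*Proof.* Expand $x\mapsto\mathbb E_{y\sim\rho}[k((x,y),\cdot)]-\mu_{\mathbb M\otimes\rho}$ in an orthonormal basis of the RKHS. Apply Definition 3.1 to each coordinate and sum. By Jensen's inequality, the mean over $\theta$ of the squared MMD is at most $\epsilon^2V(\mathbb M\otimes\rho)$. For the last claim take $\rho=\delta_1$. ∎

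A more careful choice of radius cannot avoid these lower bounds, as long as the ball covers the population. The next result is proved in Appendix A.

**Proposition 3.1.** *Let $k$ be admissible. Replace $\epsilon_n$ by any measurable function $\hat r$ of the sample such that $\Pr[d_k(\mathbb P,\hat{\mathbb P}_n)\le\hat r]\ge0.95$ for every $\mathbb P$. If an $n^{-1/2}$-hidden pair has gap $\Delta$, then there are $\mathbb P$ and $f$ such that, with probability at least $1/12$,*
$$D_n(f)\ge\tfrac12\big(R_{\mathbb P}(f)+R_{\hat{\mathbb P}_n}(f)\big)+\Delta/16.$$

## 4 Connections to polynomial approximation

We first ask for bounds that hold in every dimension. Set $\psi(t)=\phi(\Lambda t)$. For a real polynomial $p=\sum_ja_jt^j$, write $\|p\|_A=\sum_{j\ge1}|a_j|$, and define
$$K_\Lambda(\epsilon)=\inf_p\Big\{\operatorname{osc}_{[-1,1]}(\psi-p)+\epsilon\|p\|_A\Big\}.$$

**Theorem 4.1.** *Let $\phi$ be continuous and $\epsilon>0$.*

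*(a) For every model kernel and every $d$, $\Omega_d(\epsilon)\le K_\Lambda(\epsilon)$.*

*(b) For the linear model kernel, $\lim_{d\to\infty}\Omega_d(\epsilon)=K_\Lambda(\epsilon)$.*

*(c) For the Gaussian model kernel, $\liminf_{d\to\infty}\Omega_d(\epsilon)\ge K_{\Lambda/\sqrt e}(\epsilon)$.*

Thus $K_\Lambda$ is exactly the worst case over model kernels and dimensions. For the Gaussian kernel in particular, we determine the answer only up to the factor $\sqrt e$ in $\Lambda$.

### 4.1 From moments to kernels

The lower bound has two steps. Duality gives two distributions on an interval whose moments are close. We then place them on a sphere along a random direction. Both steps are proved in Appendix B.

**Lemma 4.1.** *$K_\Lambda(\epsilon)$ is the maximum of $\int\psi\,d(\alpha^+-\alpha^-)$ over distributions $\alpha^\pm$ on $[-1,1]$ that satisfy $|\int t^j\,d(\alpha^+-\alpha^-)|\le\epsilon$ for all $j\ge1$.*

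For a unit vector $w$, the *lift* $\alpha_w$ of $\alpha$ is the law of $tw+\sqrt{1-t^2}\,\xi$. Here $t\sim\alpha$, and $\xi$ is an independent uniform unit vector orthogonal to $w$.

**Proposition 4.1.** *Let $\alpha^\pm$ satisfy the constraints of Lemma 4.1, and let $w$ be uniform on the sphere. Then $(\alpha^+_w,\alpha^-_w)$ is $(\epsilon+o(1))$-hidden as $d\to\infty$.*

*Proof of Theorem 4.1.* For (a), fix $p$ and write $yf(x)/\Lambda=\langle v,y\kappa(x,\cdot)\rangle_\kappa$ with $\|v\|_\kappa\le1$. Taking tensor powers shows that $(yf(x)/\Lambda)^j$ has norm at most 1 for the admissible kernel $k_j=(yy'\kappa(x,x'))^j$. Apply Lemma 3.2 with $w_j=|a_j|$, omitting zero coefficients, and minimize over $p$.

For (b), lift the maximizers in Lemma 4.1 and take $f_w(x)=\Lambda\langle w,x\rangle$. The gap is $K_\Lambda(\epsilon)$. Proposition 4.1 and Lemma 3.3 give $\Omega_d(\epsilon+o(1))\ge K_\Lambda(\epsilon)$, and (1) removes the $o(1)$ in the limit.

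For (c), take $f_w(x)=\Lambda\langle w,x\rangle e^{-\|x\|^2/2}$. It has Gaussian norm $\Lambda$ and equals $\Lambda e^{-1/2}\langle w,x\rangle$ on the sphere. Now argue as in (b). ∎

For $\phi(t)=t^2$ and $p=\psi$, part (a) uses the kernel $\kappa^2$. This is the change of bandwidth from $\sigma$ to $\sigma/\sqrt2$ in Staib and Jegelka [2019, Theorem 4.1]. Part (b) says that, in the worst case, no kernel improves on applying their argument to each monomial.

### 4.2 Implications: hinge and logistic losses

Let $E_m$ be the error of the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $m$. Bernstein's constant is $\beta=\lim_m mE_m=0.280169\ldots$ [Bernstein, 1914; Varga and Carpenter, 1985].

**Theorem 4.2.** *Fix $\Lambda$ and let $\epsilon\to0$.*

*(a) If $\phi(t)=(1-t)_+$ and $\Lambda>1$, then*
$$K_\Lambda(\epsilon)=(1+o(1))\,\frac{\pi\beta\,(\Lambda-\Lambda^{-1})}{4\log(1/\epsilon)}.$$

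*(b) If $\phi(t)=\log(1+e^{-t})$, then $K_\Lambda(\epsilon)=O(\epsilon)$ for $\Lambda<\pi$, and*
$$K_\Lambda(\epsilon)=\epsilon^{(4/\pi)\arctan(\pi/\Lambda)+o(1)}\qquad\text{for }\Lambda\ge\pi.$$

*(c) If $K_\Lambda(\epsilon)=O(\epsilon^\gamma)$ for some $\gamma>0$, then $\phi$ is real analytic on $(-\Lambda,\Lambda)$.*

The proof is in Appendix B.2. The asymptotics in (a) and (b) are the same at $\epsilon=n^{-1/2}$ and at $\epsilon=2\epsilon_n$. Lemma 3.1 therefore gives the rates in the abstract, with constant $\pi\beta/2=0.440\ldots$. For example, the best dimension-free slack for logistic regression with $\Lambda=10$ decays roughly as $n^{-0.194}$.

For the hinge loss, the logarithmic rate already appears in logarithmic dimension.

**Proposition 4.2.** *Let $|t_0|<1$, $0<\epsilon\le1/2$ and $d\ge1+4\log(1/\epsilon)$. There are distributions $\alpha^\pm$ on $[-1,1]$ with equal means whose lifts are $\epsilon$-hidden, and for which*
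$$\int|t-t_0|\,d(\alpha^+-\alpha^-)\ge\frac{c}{\log(1/\epsilon)}.$$
*The constant $c>0$ depends only on $t_0$.*

A hinge is a positive multiple of $|t-t_0|$ plus an affine function. Using the models $f_w$ above, every kernel thus has worst-case slack at least $c_\Lambda/\log n$ once $d\ge1+2\log n$. This holds for linear models with $\Lambda>1$ and Gaussian models with $\Lambda>\sqrt e$.

## 5 Gaussian kernel support vector machines

We now take $\kappa$ Gaussian and fix the dimension. For $0<\epsilon\le1/2$, define
$$r_d(\epsilon)=\begin{cases}\epsilon,&d\le2,\\ \epsilon\log(1/\epsilon),&d=3,\\ \epsilon^{2/(d-1)},&d\ge4.\end{cases}$$

### 5.1 Bounding the slack in fixed dimension

**Theorem 5.1.** *For the hinge loss and $\Lambda>1$, there are $c,C>0$ depending only on $d$ and $\Lambda$ such that $c\,r_d(\epsilon)\le\Omega_d(\epsilon)\le C\,r_d(\epsilon)$ for all $0<\epsilon\le1/2$.*

For $d\ge4$ the optimal slack is of order $n^{-1/(d-1)}$. A Wasserstein ball covering $\mathbb P$ already achieves $O(n^{-1/d})$, because the losses are Lipschitz [Fournier and Guillin, 2015].

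The theorem follows from two results proved in Appendix C. The first rests on the fact that a kink leaves $3/2$ derivatives in $L^2$, a threshold known from Bourdaud and Meyer [1991].

**Proposition 5.1.** *Let $\ell_f(x,y)=\phi_y(f_1(x),\dots,f_q(x))$, where each $\phi_y$ is convex and Lipschitz and $\|f_i\|_\kappa\le\Lambda$. Then $\Omega_d(\epsilon)\le Cr_d(\epsilon)$, with $C$ independent of $\epsilon$.*

**Proposition 5.2.** *Fix $0<b\le1/4$, and let $u$ be uniform in the ball of radius $1/2$. For each $0<\epsilon\le1/2$ there is an $\epsilon$-hidden pair $(\alpha_u^+,\alpha_u^-)$ with the following property. If $a>0$, $h=0$ on $[0,b]$, and $h(r)\ge a(r-b)$ on $[b,2b]$, then for every $u$,*
$$\int h(\|x-u\|)\,d(\alpha^+_u-\alpha^-_u)\ge c_{d,b}\,a\,r_d(\epsilon).$$

*Proof of Theorem 5.1.* Proposition 5.1 gives the upper bound. For the lower bound, choose $b\le1/4$ with $e^{b^2/2}\le\Lambda$, and set $f_u=e^{b^2/2}\kappa(u,\cdot)\in\mathcal F$. Its loss at label 1 is $h(\|x-u\|)$, where $h(r)=(1-e^{(b^2-r^2)/2})_+$. Apply Proposition 5.2 and Lemma 3.3. ∎

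### 5.2 Algorithmic implications

A loose objective could still have a good minimizer. We rule this out for the three-class SVM of Crammer and Singer [2001], where
$$\ell_f(x,y)=\Big(1+\max_{j\ne y}f_j(x)-f_y(x)\Big)_+,\qquad \mathcal F=\Big\{(f_1,f_2,f_3):\sum_j\|f_j\|^2_\kappa\le\Lambda^2\Big\}.$$
The excess risk of $f$ is $R_{\mathbb P}(f)-\inf_{\mathcal F}R_{\mathbb P}$. For empirical risk minimization it is $O(\Lambda/\sqrt n)$ in every dimension, by vector contraction [Maurer, 2016].

**Theorem 5.2.** *Fix $\Lambda>0$ and let $n\ge4$. The positive constants below may depend on $\Lambda$ and $\delta$, and depend on $d$ only where indicated.*

*(a) For every admissible $k$ there is a population such that, with probability at least $1-\delta$, every minimizer of $D_n$ gives all three classes the same score $\mathbb P$-almost surely, and has excess risk at least $c_d\,r_d(n^{-1/2})$. If $d\ge1+2\log n$, the same statement holds with the bound $c/\log n$.*

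*(b) There is an admissible kernel such that, for every population, all minimizers of $D_n$ have excess risk at most $C_d\,r_d(n^{-1/2})$ with probability at least $1-\delta$. The same statement holds with the bound $C/\log n$.*

The proof uses the known fact that this loss prefers a tie when no class has a majority [Liu, 2007].

*Proof.* For (a), set $\epsilon=n^{-1/2}$ and let $\rho$ be uniform on $\{2,3\}$. We first find distributions $\alpha^\pm$ on $\mathcal X$ and a function $g$ with
$$\|g\|_\kappa\le\min(1,\Lambda),\qquad d_k(\alpha^+\otimes\rho,\alpha^-\otimes\rho)\le\epsilon,\qquad \Delta:=\int g_+\,d(\alpha^+-\alpha^-)\ge c_d\,r_d(\epsilon).$$
These come from Lemma 3.3 and Proposition 5.2 with $b=1/4$, taking $g$ to be a small positive multiple of $(\|x-u\|^2-b^2)e^{-\|x-u\|^2/2}$. If $d\ge1+2\log n$, we may instead use Proposition 4.2 with $t_0=0$ and $g=\min(1,\Lambda)\langle w,x\rangle e^{-\|x\|^2/2}$, which gives $\Delta\ge c/\log n$. In both cases $|g|\le1$ and $\Delta\le1$.

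Put $\eta=\Delta/6$ and $m^\pm=(2\alpha^\pm+\alpha^\mp)/3$. Let $q(x)=2-\eta$ where $g(x)>0$, and $q(x)=\eta$ elsewhere. With $Z=2+\int q\,dm^+\in[2,4]$, define
$$\mathbb Q=\frac{(qm^+)\otimes\delta_1+2m^+\otimes\rho}{Z},\qquad \mathbb P=\frac{(qm^+)\otimes\delta_1+2m^-\otimes\rho}{Z}.$$
Then $\mathbb Q-\mathbb P=\frac2{3Z}(\alpha^+-\alpha^-)\otimes\rho$, so on $\mathcal E$ the uncertainty set contains $\mathbb Q$. The zero model has constant loss 1. Hence every minimizer $\hat f$ satisfies
$$R_{\mathbb Q}(\hat f)\le D_n(\hat f)\le D_n(0)=1.\tag2$$

Under $\mathbb Q$, the class probabilities at $x$ are $(q,1,1)/(q+2)$, and all lie in $(0,1/2)$. Order the scores at $x$ as $v_1\ge v_2\ge v_3$, and let $p_1,p_2,p_3$ be the probabilities of the corresponding classes. Dropping the positive part in the loss bounds the conditional risk below by
$$1+(1-2p_1)(v_1-v_2)+p_3(v_2-v_3).$$
By (2), the scores of $\hat f$ are tied $\mathbb Q$-almost surely. Since $\mathbb P\le2\mathbb Q$, they are also tied $\mathbb P$-almost surely, and $R_{\mathbb P}(\hat f)=1$.

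In contrast, $f^*=(g,0,0)$ has loss $1-g$ at label 1 and loss $1+g_+$ at the other labels. Since $2g_+-qg=\eta|g|$,
$$Z\,(R_{\mathbb P}(f^*)-1)=\eta\int|g|\,dm^+-\tfrac23\Delta\le-\tfrac12\Delta.$$
So $\hat f$ has excess risk at least $\Delta/8$.

For (b), we follow Zeng and Lam [2022]. On $\mathcal E$, every $f\in\mathcal F$ satisfies
$$R_{\mathbb P}(\hat f)\le D_n(\hat f)\le D_n(f)\le R_{\mathbb P}(f)+\omega(k,2\epsilon_n).$$
Proposition 5.1 and (1) give the first bound.

For the second, the loss at each label is a Lipschitz function of $f(x)/\Lambda\in[-1,1]^3$. By Jackson's theorem, it is within $C/m$ of a polynomial of degree $m$ in each variable. Expanding in Chebyshev polynomials shows that the monomial coefficients have absolute sum at most $C^m$. Each monomial of total degree $j$ in $f/\Lambda$ has norm at most 1 for $\kappa^j$. Lemma 3.2 with kernels $\mathbf 1\{y=y'\}\kappa^j$, $0\le j\le3m$, gives $\Omega_d(\epsilon)\le C/m+\epsilon C^m$ after enlarging $C$. Take $m=\lceil c\log(1/\epsilon)\rceil$ with $c$ small. ∎

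We do not know whether part (a) has an analogue for the binary hinge loss. There, our lower bounds concern the slack only.

## A Proofs for Section 3

*Proof of Proposition 3.1.* Choose $\theta$ by Lemma 3.3 with $\rho=\delta_1$, and set
$$\mathbb P=\tfrac12(\alpha^-_\theta+\mathbb M)\otimes\delta_1,\qquad \mathbb Q=\tfrac12(\alpha^+_\theta+\mathbb M)\otimes\delta_1,\qquad f=f_\theta.$$
Variance is concave in the distribution, so $V:=V(\mathbb P)\ge V(\mathbb M\otimes\delta_1)/2$. Hence $d_k(\mathbb P,\mathbb Q)\le\sqrt{V/n}$, while $R_{\mathbb Q}(f)-R_{\mathbb P}(f)\ge\Delta/2$.

We claim that, with probability at least $1/12$, the ball contains $\mathbb P$ and $\hat r\ge\frac14\sqrt{V/n}$. This is immediate if $V=0$. Otherwise put $X(z)=k(z,\cdot)-\mu_{\mathbb P}$ and distinguish two cases.

Suppose first that $\|X(z)\|_k^2\le nV$ for all $z$. Then $S=\sum_iX(z_i)$ satisfies $\mathbb E\|S\|_k^2=nV$ and
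$$\mathbb E\|S\|_k^4\le n\,\mathbb E\|X\|_k^4+3n^2V^2\le4n^2V^2.$$
By the Paley–Zygmund inequality, $d_k(\mathbb P,\hat{\mathbb P}_n)\ge\frac12\sqrt{V/n}$ with probability at least $9/64$. Intersecting with the coverage event leaves probability at least $9/64-1/20>1/12$.

Otherwise some $z$ has $\|X(z)\|_k^2>nV$. Let $\mathbb P'=(1-\frac1{2n})\mathbb P+\frac1{2n}\delta_z$. Since $(\mathbb P')^{\otimes n}\ge\frac12\mathbb P^{\otimes n}$, a ball built from a $\mathbb P$-sample misses $\mathbb P'$ with probability at most $0.1$. With probability at least $0.85$ it contains both $\mathbb P$ and $\mathbb P'$, and then $2\hat r\ge d_k(\mathbb P,\mathbb P')\ge\frac12\sqrt{V/n}$. This proves the claim.

On the claimed event, $\mathbb Q'=\frac12\hat{\mathbb P}_n+\frac38\mathbb P+\frac18\mathbb Q$ satisfies
$$d_k(\mathbb Q',\hat{\mathbb P}_n)\le\tfrac12d_k(\mathbb P,\hat{\mathbb P}_n)+\tfrac18d_k(\mathbb P,\mathbb Q)\le\hat r.$$
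Evaluating $R_{\mathbb Q'}(f)$ gives the result. ∎

## B Proofs for Section 4

### B.1 Duality and lifting

*Proof of Lemma 4.1.* Consider $\int(\psi-p)\,d(\alpha^+-\alpha^-)+\epsilon\|p\|_A$. It is convex in $p$. It is affine and continuous in $(\alpha^+,\alpha^-)$, which ranges over a weakly compact convex set. By the minimax theorem, the maximum and infimum commute.

Maximizing first gives $K_\Lambda(\epsilon)$. Minimizing first gives $\int\psi\,d(\alpha^+-\alpha^-)$ if all moment constraints hold, and $-\infty$ otherwise. ∎

*Proof of Proposition 4.1.* Let $d\ge3$, let $\nu=\alpha^+-\alpha^-$, and let $\mathbb M$ be uniform on the sphere. Each lift averages to $\mathbb M$ over $w$, so $Tg(w)=\int g\,d(\alpha_w^+-\alpha_w^-)$ defines a bounded operator on $L^2(\mathbb M)$.

By the Funk–Hecke formula and Laplace's integral representation [Atkinson and Han, 2012, Chapter 2], $T$ multiplies spherical harmonics of degree $j$ by $\int G_{j,d}\,d\nu$. Here $G_{j,d}$ is the polynomial of degree $j$ given by
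$$G_{j,d}(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\xi_1\big)^j,\qquad \xi\text{ uniform on }S^{d-2}.\tag3$$
Spherical harmonics form an orthogonal basis of $L^2(\mathbb M)$. The pair is therefore $\tau_d$-hidden, with $\tau_d=\sup_j|\int G_{j,d}\,d\nu|$.

If $|a|\le1$ and $|t|<1$, factoring $a^j-t^j$ gives $|a^j-t^j|\le|a-t|/(1-|t|)$. Since $\mathbb E|\xi_1|\le(d-1)^{-1/2}$,
$$\sup_j|G_{j,d}(t)-t^j|\le\min\Big\{2,\ \frac1{(1-|t|)\sqrt{d-1}}\Big\}.$$
At $t=\pm1$ the left side vanishes. Dominated convergence with respect to $|\nu|$ gives $\tau_d\le\epsilon+o(1)$. ∎

*Proof of Proposition 4.2.* Let $\eta=(1-|t_0|)/2$, $I=[t_0-\eta,t_0+\eta]$ and $r=|t_0|+\eta<1$. By Hahn–Banach duality for best uniform approximation, there are distributions $\alpha^\pm$ on $I$ with equal moments up to order $m\ge1$ and
$$\int|t-t_0|\,d(\alpha^+-\alpha^-)=2\eta E_m\ge c/m.$$
The multipliers in the preceding proof vanish for $j\le m$. For $j>m$ and $t\in I$, we combine (3) with the spherical cap bound $\Pr[\xi_1^2>1/2]\le2e^{-(d-1)/4}$ to get
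$$|G_{j,d}(t)|\le\Big(\frac{1+r^2}2\Big)^{m/2}+2e^{-(d-1)/4}.$$
This is at most $3\epsilon$ for $m=\lceil C\log(1/\epsilon)\rceil$, so the lifts are $6\epsilon$-hidden. Replace $\alpha^+$ by $(\alpha^++5\alpha^-)/6$. ∎

### B.2 Evaluating $K_\Lambda$

For a real function $\Psi$ on $\mathbb R$, let $A_\lambda(\Psi)$ be its uniform distance from the real entire functions of exponential type at most $\lambda$. For bounded $\Psi$ this distance is attained. We use four classical facts; see Lubinsky [2007] for the first and Achieser [1956] for the others.

- **(F1)** $A_\lambda(|s|)=\beta/\lambda$.
- **(F2)** If $\Psi'$ is $L$-Lipschitz, then $A_\lambda(\Psi)\le CL/\lambda^2$.
- **(F3)** If $\Psi$ is analytic and bounded by $M$ on $|\operatorname{Im}s|<b$, then $A_\lambda(\Psi)\le C_bMe^{-b\lambda}$.
- **(F4)** If $g$ has type at most $\lambda$ and $|g|\le M$ on $\mathbb R$, then $|g(s)|\le Me^{\lambda|\operatorname{Im}s|}$.

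The map $s\mapsto\tanh(s/2)$ sends the strip $|\operatorname{Im}s|<\pi/2$ conformally onto the unit disk. For $R\ge1$, put $\Psi_R(s)=\psi(R\tanh(s/2))$.

**Lemma B.1.** *There is an absolute constant $C>1$ such that, for $0<\epsilon<1$, $R>1$ and integers $N\ge1$,*
$$K_\Lambda(\epsilon)\ge2A_\lambda(\Psi_1),\qquad\text{where }\lambda=\tfrac2\pi\log(C/\epsilon),\tag4$$
$$K_\Lambda(\epsilon)\le2A_N(\Psi_R)+\frac{C\epsilon}{R-1}\sum_{m=0}^{N-1}A_m(\Psi_R)\,e^{\pi m/2}.\tag5$$

*Proof.* For a polynomial $p$, the function $p(\tanh(s/2))-p(0)$ is bounded by $\|p\|_A$ on the strip. By (F3),
$$2A_\lambda(\Psi_1)\le\operatorname{osc}_{[-1,1]}(\psi-p)+Ce^{-\pi\lambda/2}\|p\|_A.$$
This proves (4).

For (5), let $g_m$ attain $A_m(\Psi_R)$. The function $g_0$ is constant, by (F4) and Liouville's theorem. Applying (F4) to each $g_{m+1}-g_m$ bounds $|g_N-g_0|$ on the strip by
$$M=\sum_{m<N}2A_m(\Psi_R)\,e^{\pi(m+1)/2}.$$
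Thus $h(t)=g_N(2\operatorname{artanh}(t/R))-g_0$ is analytic and bounded by $M$ on $|t|<R$. By Cauchy's estimate, its nonconstant Taylor coefficients have absolute sum at most $M/(R-1)$. Also $\operatorname{osc}_{[-1,1]}(\psi-h)\le2A_N(\Psi_R)$. Use the Taylor polynomials of $h$ in the definition of $K_\Lambda$, and pass to the limit. ∎

*Proof of Theorem 4.2(a).* The function $\Psi_R$ has one kink, at the point $s_0$ where $\tanh(s_0/2)=1/(\Lambda R)$. Its derivative jumps there by $2c_R$, where
$$c_R=\tfrac14\big(\Lambda R-(\Lambda R)^{-1}\big).$$
So $\Psi_R-c_R|s-s_0|$ has a Lipschitz derivative. Since $A_\lambda$ is a translation invariant seminorm, (F1) and (F2) give
$$A_\lambda(\Psi_R)=c_R\beta/\lambda+O(\lambda^{-2}).$$
By (4), $\liminf_{\epsilon\to0} K_\Lambda(\epsilon)\log(1/\epsilon)\ge\pi\beta c_1$.

Now fix $R>1$ and $\eta\in(0,1)$, and take $N=\lfloor\frac2\pi(1-\eta)\log(1/\epsilon)\rfloor$ in (5). The last term is $O(\epsilon^\eta)$, so the corresponding limit superior is at most $\pi\beta c_R/(1-\eta)$. Let $R\downarrow1$ and $\eta\downarrow0$. ∎

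*Proof of Theorem 4.2(b).* For $\Lambda<\pi$, the function $\psi$ is analytic on a disk of radius greater than 1. Its Taylor polynomials give $K_\Lambda(\epsilon)=O(\epsilon)$.

Let $\Lambda\ge\pi$. We have
$$\Psi_R'(s)=-\frac{\Lambda R}{2\cosh^2(s/2)\,\big(1+e^{\Lambda R\tanh(s/2)}\big)}.$$
On $|\operatorname{Im}s|<\pi$ this function is meromorphic, with simple poles exactly at $2i\arctan\frac{(2j+1)\pi}{\Lambda R}$ for $j\in\mathbb Z$. It decays exponentially as $|\operatorname{Re}s|\to\infty$, uniformly on closed substrips. The poles nearest the real line are at height $\pm b_R$, where $b_R=2\arctan\frac\pi{\Lambda R}\le\pi/2$.

For the upper bound, fix $R>1$ and $0<b<b_R$. Then $\Psi_R$ is bounded and analytic on $|\operatorname{Im}s|<b$, so $A_m(\Psi_R)=O(e^{-bm})$ by (F3). Taking $N=\lceil\frac2\pi\log(1/\epsilon)\rceil$ in (5) gives $K_\Lambda(\epsilon)=O(\epsilon^{2b/\pi})$. We can take $b$ arbitrarily close to $b_1$.

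For the lower bound, shift the contour past the pole $ib_1$ only. The residue theorem gives
$$H(\zeta):=\int\Psi_1'(s)e^{i\zeta s}\,ds=(a+o(1))e^{-b_1\zeta}\quad\text{as }\zeta\to+\infty,\qquad a\ne0.$$
Fix a nonzero smooth $\chi\ge0$ supported in $(1,2)$, and set $u_\lambda(s)=\int\chi(\zeta-\lambda)e^{i\zeta s}\,d\zeta$. The norm $\|u_\lambda\|_1$ does not depend on $\lambda$. By the Paley–Wiener theorem, $\int gu_\lambda=0$ whenever $g$ has type at most $\lambda$ and is bounded on $\mathbb R$. Integrating by parts, for large $\lambda$,
$$\|u_\lambda\|_1A_\lambda(\Psi_1)\ge\Big|\int\Psi_1u_\lambda\Big|=\Big|\int\chi(\zeta-\lambda)\frac{H(\zeta)}\zeta\,d\zeta\Big|\ge\frac{c\,e^{-b_1\lambda}}\lambda.$$
Now (4) gives $K_\Lambda(\epsilon)\ge c\,\epsilon^{2b_1/\pi}/\log(1/\epsilon)$ for small $\epsilon$, and $2b_1/\pi$ is the stated exponent. ∎

*Proof of Theorem 4.2(c).* By (4), $A_m(\Psi_1)=O(e^{-\pi\gamma m/2})$. Let $g_m$ be best approximants. By (F4), the series $g_0+\sum_m(g_{m+1}-g_m)$ converges locally uniformly on $|\operatorname{Im}s|<\pi\gamma/2$. Its sum is analytic and equals $\Psi_1$ on $\mathbb R$. Hence $\psi$ is analytic on $(-1,1)$. ∎

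## C Proofs for Section 5

*Proof of Proposition 5.1.* Constants here may depend on $d,q,\Lambda$ and the $\phi_y$, but not on $f$ or $\epsilon$.

By the reproducing property, each $f_i$ and its first two derivatives are bounded by $C$ on $\mathbb R^d$. Let $F=\chi f$, where $\chi$ is a fixed smooth, compactly supported function equal to 1 on $\mathcal X$. Fix a label $y$ and set $g=\phi_y(F)-\phi_y(0)$. This function is Lipschitz and compactly supported.

Let $N_\tau$ be the density of $\mathcal N(0,\tau^2I)$, and put $v_\tau=g-N_\tau*g$. Then $\|v_\tau\|_\infty\le C\tau$. Jensen's inequality gives the one-sided bound
$$v_\tau\le\phi_y(F)-\phi_y(N_\tau*F)\le C\|F-N_\tau*F\|.$$
By Taylor's formula and the symmetry of $N_\tau$, the right side has integral at most $C\tau^2$. Since $\int v_\tau=0$, we obtain $\|v_\tau\|_1\le C\tau^2$. Therefore
$$\|v_\tau\|_2\le(\|v_\tau\|_1\|v_\tau\|_\infty)^{1/2}\le C\tau^{3/2}.$$

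Let $\tau_j=2^{-j/2}$, so that $N_{\tau_{j-1}}=N_{\tau_j}*N_{\tau_j}$. Telescoping gives
$$g=N_1*g+\sum_{j=1}^JN_{\tau_j}*v_{\tau_j}+v_{\tau_J}.$$
The kernel $k_j(x,x')=e^{-\|x-x'\|^2/(4\tau_j^2)}$ has the feature map $x\mapsto(4\pi\tau_j^2)^{d/4}N_{\tau_j}(x-\cdot)\in L^2(\mathbb R^d)$. Hence
$$\|N_{\tau_j}*v\|_{k_j}\le(4\pi\tau_j^2)^{-d/4}\|v\|_2.$$
The term with index $j$, including the first term at $j=0$, thus has $k_j$-norm at most $C\tau_j^{(3-d)/2}$.

Apply Lemma 3.2 with the kernels $\mathbf 1\{y=y'\}k_j$, and with $\mathbf 1\{y=y'\}$ for the function $\phi_y(0)$. This yields
$$\Omega_d(\epsilon)\le C\tau_J+C\epsilon\sum_{j=0}^J\tau_j^{(3-d)/2}.$$
Choose $\tau_J\asymp\epsilon$ for $d\le3$, and $\tau_J\asymp\epsilon^{2/(d-1)}$ for $d\ge4$. ∎

*Proof of Proposition 5.2.* Constants here depend only on $d$ and $b$. Let $s_r$ be the uniform distribution on the sphere of radius $r$. For $0<\tau\le\tau_*:=b/(2d)$, take the finite difference
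$$\nu_\tau=2^{-d}\sum_{i=0}^d(-1)^i\binom di\,s_{b+\tau-i\tau}.$$
It has mass zero and total variation 1. All its radii lie in $[b/2,2b]$, and only the first exceeds $b$. Hence
$$\int h(\|x\|)\,d\nu_\tau\ge2^{-d}a\tau.\tag6$$

For $d\ge3$, the Fourier transform of $s_r$ is $B(r\|\zeta\|)$, where $B(t)=\Gamma(d/2)(2/t)^{d/2-1}J_{d/2-1}(t)$. By the standard Bessel estimates, $B$ and each of its derivatives are $O((1+t)^{-(d-1)/2})$. Bounding the finite difference either term by term or through the $d$-th derivative gives
$$|\hat\nu_\tau(\zeta)|\le C\min\{1,(\tau\|\zeta\|)^d\}\,\|\zeta\|^{-(d-1)/2}.\tag7$$

We now choose $\nu$ with mass zero, total variation at most 1, and
$$\|\hat\nu\|_\infty\le C\epsilon,\qquad\int h(\|x\|)\,d\nu\ge c\,a\,r_d(\epsilon).\tag8$$

- For $d\le2$, take $\nu=\epsilon\nu_{\tau_*}$. Then $|\hat\nu|\le\epsilon$, and (6) gives the second bound.
- For $d\ge4$, take $\nu=\nu_\tau$ with $\tau=\tau_*\epsilon^{2/(d-1)}$. The right side of (7) is at most $C\tau^{(d-1)/2}\le C\epsilon$, and (6) again gives the second bound.
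- For $d=3$, take $\nu=\frac\epsilon2\sum_{j=0}^J2^j\nu_{\tau_*2^{-j}}$ with $J=\lfloor\log_2(1/\epsilon)\rfloor$. By (6), each of the $J+1$ terms contributes at least $ca\epsilon$ to the integral. By (7), for $\zeta\ne0$,
$$|\hat\nu(\zeta)|\le C\epsilon\sum_{j\ge0}\min\big\{(2^{-j}\|\zeta\|)^{-1},\,(2^{-j}\|\zeta\|)^2\big\}\le C\epsilon.$$

Let $\mathbb M$ be uniform on $\mathcal X$, and extend any bounded Borel $g$ by zero outside $\mathcal X$. Since $u$ is uniform on a ball of volume $2^{-d}|\mathcal X|$, Plancherel's theorem gives
$$\mathbb E_u\Big(\int g(u+x)\,d\nu(x)\Big)^2\le2^d\|\hat\nu\|_\infty^2\,\mathbb E_{\mathbb M}[g^2].$$
Multiply $\nu$ by a small constant so that $2^d\|\hat\nu\|_\infty^2\le\epsilon^2$. This changes only the constants in (8).

The positive and negative parts of $\nu$ have equal mass. Add the same multiple of $s_b$ to each to obtain probability distributions $\alpha^\pm$, and let $\alpha_u^\pm$ be their translates by $u$. These are supported in $\mathcal X$ because $\|u\|+2b\le1$. They form the required $\epsilon$-hidden pair. ∎
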